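\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathrm{dom}\,}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Overhead and Round Complexity of\\ Probability Boosting via Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard route to high confidence in stochastic optimization is to run a solver several times, select one run, and restart from it. We determine how much accuracy this costs for smooth, $\mu$-strongly convex composite problems with condition number $\kappa$ and gradient variance $\sigma^2$. The solvers and selection rules are arbitrary, but only selected runs are passed on. Suppose that there are $K$ rounds of $n$ runs, and that the run lengths of the $K$ rounds add up to $T$. For $T$ large enough, a proximal point method with $\cO(T\log(1/p))$ samples has error $\cO(\omega\sigma^2/(\mu T))$ with probability $1-p$, where
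\[
\omega=\min\left\{\kappa^{1/(2^K-1)},\ (\log(1/p))^{1/2^K}\right\}.
\]
Our main result is a lower bound of the same form for dimension-free guarantees, with $\log(1/p)$ divided by $\log^2(2nT)$. It applies when the resulting factor exceeds an absolute constant and the diameter of the domain does not already cap the error. Thus, for small $p$, one selection costs a factor $\kappa$, two cost $\kappa^{1/3}$, and $\log_2\log\kappa\pm\cO(1)$ selections are necessary and sufficient for a constant loss.
\end{abstract}

\section{Introduction}

Repeating a randomized method and keeping one reliable outcome is a simple way to raise its confidence. This paper asks what that costs for the stochastic composite problem
\begin{equation}\label{eq:problem}
\phi_*:=\min_{x\in\R^d}\{\phi(x):=f(x)+h(x)\},\qquad f(x)=\E_\xi[F(x,\xi)].
\end{equation}
Here $f$ is $L$-smooth and $\mu$-strongly convex, $h$ is closed and convex with bounded domain, and the stochastic gradients have variance at most $\sigma^2$. We write $\kappa=L/\mu$. For large $T$, a single run of $T$ stochastic gradient steps can reach expected error $\cO(\sigma^2/(\mu T))$ \cite{GL12,GL13}. The goal is to retain this accuracy with probability $1-p$ by adding independent runs.

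Robust distance estimation \cite{NY83,HS16} picks, among $\cO(\log(1/p))$ runs, one whose output is close to the minimizer. Converting distance into function value then loses a factor $\kappa$. The proxBoost method of Davis, Drusvyatskiy, Xiao and Zhang \cite{DDXZ21} reduces the loss to a polylogarithmic factor. It makes $\cO(\log\kappa)$ successive selections on proximal subproblems with geometrically decreasing stepsizes. Liang's stochastic proximal point method (SPPM) \cite{Liang} keeps the stepsize constant and makes $\cO(\log(1/\varepsilon))$ selections. Its stated sample complexity for accuracy $\varepsilon$ is\footnote{We quote this bound as stated and do not use it. The condition imposed in \cite{Liang} on the averaging parameter $\alpha$ and the run length $I$ forces $\alpha^I\ge(1+2/I)^{-I}\ge e^{-2}$. Hence the bias term in Proposition~3.1 there does not vanish, and the choice of $\alpha$ needs adjusting.}
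\begin{equation}\label{eq:liang}
\cO\left(\max\left\{\kappa\log\frac{\kappa}{\varepsilon},\frac{\kappa\sigma^2}{\mu\varepsilon}\right\}\log\frac1p\log\frac1\varepsilon\right),
\end{equation}
and \cite{Liang} asks whether acceleration could replace $\kappa$ by $\sqrt\kappa$.

These upper bounds leave open whether the loss is caused by the solver, by the selection rule, or by selection itself. Clipping methods \cite{NNTJ19,GDG20} take a different route, in which the length of a single run grows with $\log(1/p)$. High-probability lower bounds such as those in \cite{Zhang26} concern the total number of samples. The lower bounds for parallel runs in \cite{WBSS21} concern the expected error when all runs are shared. We are not aware of an earlier lower bound that relates the loss to the number of selections.

\paragraph{The lower bound in a nutshell.}
The output of a run is displaced in a random direction by the noise of that run. Suppose that the objective has a steep convex wall in exactly this direction. No other run comes near the wall, and with a small probability, independent of the number of runs, the oracle conceals it from the one run that does. A selection rule then has no way to avoid this run. The next round can find the wall, but it learns its direction with some error, and a steeper wall can be placed along that error. The required signal-to-noise ratio is squared in every round. Smoothness limits the last slope, which produces the exponent $1/(2^K-1)$.

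\paragraph{Contributions.}
We study schemes with $K$ rounds of $n$ runs in which only the selected runs are passed on. The class contains SPPM, as well as proxBoost with a stochastic gradient solver. The \emph{depth} $T$ is the sum of the run lengths over the rounds, and the \emph{overhead} is the error at confidence $1-p$ divided by $\sigma^2/(\mu T)$. Theorem~\ref{thm:lower} shows that every such scheme has worst-case overhead at least of order
\begin{equation}\label{eq:omega}
\underline\omega:=\min\left\{\kappa^{1/(2^K-1)},\ \left(\frac{\log(1/p)}{\log^2(2nT)}\right)^{1/2^K}\right\},
\end{equation}
provided that $\underline\omega$ exceeds an absolute constant and the diameter bound does not cap the error. The hard instances have convex sample functions and dimension at most $\kappa\log^2(2nT)$. For large enough $T$, Theorem~\ref{thm:upper} matches the first term of \eqref{eq:omega} up to an absolute constant, uniformly in $K$, and the second up to its denominator. In particular, two selections reduce the factor $\kappa$ in the noise term of \eqref{eq:liang} to $\kappa^{1/3}$. For small $p$, no solver, accelerated or not, reduces it with one selection.

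The lower bound is a statement about depth. It gives a sample complexity bound for schemes with $n=\Theta(\log(1/p))$, which is the choice made in \cite{Liang}. It does not cover methods that average over many runs, or that use fresh samples to compare unselected runs with each other.

Several ingredients are borrowed. Hiding random directions from parallel queries goes back to Nemirovski \cite{Nem94}, and concealing a term by a Bernoulli multiplier is used in \cite{ACDFSW23}. Tracing attacks in privacy \cite{DSSUV15} exploit the correlation between an accurate output and its data. Our upper bound uses the error decomposition of \cite{DDXZ21}, with a doubly exponential schedule resembling those for batched bandits \cite{PRCS16}.

\paragraph{Organization of the paper.}
Subsection~\ref{subsec:notation} fixes notation, and Section~\ref{sec:model} defines selection schemes. Section~\ref{sec:instance} constructs the hard instances, and Section~\ref{sec:adversary} analyzes an arbitrary scheme on them. Section~\ref{sec:method} develops the matching method. Section~\ref{sec:result} proves the main theorems, and Section~\ref{sec:conclusion} discusses open questions. Standard tools are collected in Appendix~\ref{sec:tech}.

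\subsection{Basic notation and definitions}\label{subsec:notation}

Norms are Euclidean, $\log$ is the natural logarithm, $[k]=\{1,\ldots,k\}$, and $[0]=\emptyset$. For a random vector $X$, let $\Var X=\E\|X-\E X\|^2$. The centered Gaussian law on $\R^d$ with independent coordinates of variance $1/d$ is denoted by $\cN$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line.

\section{Selection Schemes and Main Results}\label{sec:model}

This section specifies the problem class and the algorithms under study. We work under the assumptions of \cite{Liang}:
\begin{itemize}
\item[(A1)] an oracle call at $x\in\dom h$ draws a fresh $\xi$ and returns $F(x,\xi)$ and $s(x,\xi)$, whose expectations are $f(x)$ and $\nabla f(x)$;
\item[(A2)] $\Var s(x,\xi)\le\sigma^2$ for every $x\in\dom h$, where $\sigma>0$;
\item[(A3)] $\nabla f$ is $L$-Lipschitz on $\dom h$;
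\item[(A4)] $f$ is $\mu$-strongly convex, $h$ is proper, closed and convex, and $\dom h\subset\dom f$;
\item[(A5)] $\dom h$ has diameter at most $D$.
\end{itemize}
Throughout, $p\in(0,1/4]$, and $x_*$ denotes the solution of \eqref{eq:problem}.

The general scheme is given in Algorithm~\ref{alg:scheme}. The \emph{transcript} of a run is the list of its queries and answers. All rules in the scheme are arbitrary measurable maps. They may depend on $d,h,\mu,L,\sigma,D,p$, on the name of the run, and on a common random seed.

\begin{algorithm}[H]
\caption{Selection Scheme with $K$ rounds, width $n$, and depth $T=I_1+\cdots+I_K$}
\label{alg:scheme}
\begin{algorithmic}
\STATE \textbf{Input:} Integers $K,n,I_1,\ldots,I_K\ge1$. The public record is initially empty.
\FOR{$k=1,\ldots,K$}
\STATE {\bf Step 1.} Execute $n$ runs of $I_k$ oracle calls each. Every query is a point of $\dom h$ computed from the public record and the earlier answers of the same run;
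\STATE {\bf Step 2.} Using all transcripts of all rounds so far, select one run of length at most $I_k$. Append its name and transcript to the public record.
\ENDFOR
\STATE \textbf{Output:} A point $\bar w\in\dom h$ computed from the public record.
\end{algorithmic}
\end{algorithm}

Fewer or shorter runs are covered by padding. An outer iteration of SPPM is a pair of rounds with equal padded lengths. The first executes the subproblem solvers and selects the point at which the gradient is to be estimated. The second draws the gradient batches and then selects one of the solver runs.

A scheme is \emph{$(\varepsilon,p)$-accurate} if $\Prob(\phi(\bar w)-\phi_*\le\varepsilon)\ge1-p$ on every instance satisfying (A1)--(A5), in every dimension. The integers $K,n,I_k$ may depend on $\mu,L,\sigma,D,\varepsilon,p$, but not on $d$ or $h$. Theorems~\ref{thm:lower} and~\ref{thm:upper} bound the best such $\varepsilon$ from below and from above. The first rests on Propositions~\ref{prop:instance} and~\ref{prop:adversary}, and the second on Proposition~\ref{prop:method}.

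\section{The Hard Instances}\label{sec:instance}

This section constructs a family of instances with $\mu=1$ on the unit ball. Its main result, Proposition~\ref{prop:instance}, shows that a good solution must correlate with one particular vector.

Fix $K,n,I_1,\ldots,I_K$ and a scalar $\gamma\ge1$, which will be the overhead up to a constant. Define
\begin{equation}\label{def:global}
\begin{gathered}
H=2K\log(16KnT),\qquad \beta_k=\frac12\left(\frac{I_k}{T}+\frac1K\right),\qquad \Gamma=\gamma^{(2^K-1)/2},\\
\rho=\frac1{32\cdot2^K\Gamma},\qquad d=\left\lceil\frac{384KH^2}{\rho^2}\right\rceil.
\end{gathered}
\end{equation}
The objective has one term for every subset $A\subseteq[K]$. Its parameters are
\begin{equation}\label{def:local}
\begin{gathered}
\beta_A=\prod_{k\in A}\beta_k,\qquad \theta_A=\gamma^{2^{|A|}},\qquad M_A=\theta_A+KH,\qquad m_A=\min\{2T,12M_A\},\\
G_A=\sqrt{\frac{\beta_A\theta_A}{\gamma}},\qquad q_A=\frac{M_A}{M_A+T},\qquad \tau_A=\sqrt{\frac{2m_A}{\theta_A}}.
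\end{gathered}
\end{equation}
Here $G_A$ is the slope of the term, $q_A$ is the probability that a sample contains it, and $\tau_A$ is the noise level of its direction. Since $\sum_k\beta_k=1$ and $\tau_A^2\le24(1+KH)\le48KH$, we have
\begin{equation}\label{eq:facts}
G_\emptyset=1,\quad G_A\le\Gamma,\quad \rho\sum_AG_A\le\frac1{32},\quad \sum_A\beta_A=\prod_k(1+\beta_k)\le e,\quad d\rho^2\ge8H\max\{1,\tau_A^2\}.
\end{equation}

Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,t/\rho-1\}\}$ for $t\ge0$. It is convex and vanishes on $[-\rho,\rho]$. Its derivative is $(1/\rho)$-Lipschitz, and
\begin{equation}\label{eq:psi}
|\psi'(t)|\le1,\qquad |t|-2\rho\le\psi(t)\le|t|.
\end{equation}
Put $\psi_\emptyset(t)=-t$, and $\psi_A=\psi$ for $A\neq\emptyset$.

Let $U=(u_A)_{A\subseteq[K]}$ be a family of vectors in $\R^d$. A sample $\xi=(b_A,g_A)_A$ consists of independent variables $b_A\sim\mathrm{Bernoulli}(q_A)$ and $g_A\sim\cN$. We let $h$ be the indicator of the unit ball and define
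\begin{equation}\label{def:F}
F_U(x,\xi)=\frac12\|x\|^2+\sum_{A\subseteq[K]}\frac{b_A}{q_A}\,G_A\,\psi_A\big(\inner{u_A+\tau_Ag_A}{x}\big),\qquad s(x,\xi)=\nabla_xF_U(x,\xi).
\end{equation}
Write $f_U=\E[F_U(\cdot,\xi)]$. We call $U$ \emph{admissible} if every entry of its Gram matrix differs from that of the identity by at most $\rho$. Finally, define
\begin{equation}\label{def:v}
v=\sum_{A\subseteq[K]}(-1)^{|A|}G_Au_A.
\end{equation}

\begin{proposition}\label{prop:instance}
For every admissible $U$, the following statements hold:
\begin{itemize}
\item[(a)] $f_U$ is $1$-strongly convex and $(97\cdot2^K\gamma^{2^K-1})$-smooth on $\R^d$;
\item[(b)] if $\|x\|\le1$, then $\E[s(x,\xi)]=\nabla f_U(x)$ and $\Var s(x,\xi)\le104\,T/\gamma$;
\item[(c)] if $\|x\|\le1$ and $\inner{v}{x}\le1/32$, then $\phi(x)-\phi_*\ge1/4$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Strong convexity holds because each $\psi_A$ is convex. The Gram matrix of $U$ has norm at most $1+2^K\rho\le2$, and $\sum_A\tau_A^2/d\le1$ by \eqref{eq:facts}. Hence, for all $x,y\in\R^d$,
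\[
f_U(x+y)-f_U(x)-\inner{\nabla f_U(x)}{y}\le\frac12\|y\|^2+\frac{\Gamma}{2\rho}\sum_A\left(\inner{u_A}{y}^2+\frac{\tau_A^2}{d}\|y\|^2\right)\le\frac12\left(1+\frac{3\Gamma}{\rho}\right)\|y\|^2.
\]
The statement follows from convexity and $3\Gamma/\rho=96\cdot2^K\gamma^{2^K-1}$.

(b) Unbiasedness follows from dominated convergence. Let
\[
Y_A=\psi_A'(\inner{u_A+\tau_Ag_A}{x})\,(u_A+\tau_Ag_A).
\]
Since $\|u_A\|^2\le2$, we have $\E\|Y_A\|^2\le2+\tau_A^2$ and
\[
\Var Y_A\le\E\|Y_A-\psi_A'(\inner{u_A}{x})u_A\|^2\le2\tau_A^2+\frac{4\tau_A^2}{d\rho^2}\overset{\eqref{eq:facts}}{\le}3\tau_A^2.
\]
Moreover, $\Var(b_AY_A/q_A)=(1/q_A-1)\E\|Y_A\|^2+\Var Y_A$ and $1/q_A-1=T/M_A$. Thus term $A$ has variance at most
\[
G_A^2\left[\frac{T}{M_A}(2+\tau_A^2)+3\tau_A^2\right]\overset{\eqref{def:local}}{=}\frac{\beta_A}{\gamma}\left[\frac{2T\theta_A}{M_A}+\frac{2Tm_A}{M_A}+6m_A\right]\le\frac{38T\beta_A}{\gamma}.
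\]
The terms are independent, and $38\sum_A\beta_A\le38e\le104$.

(c) Jensen's inequality, \eqref{eq:psi} and \eqref{eq:facts} give
\[
f_U(x)\ge-\inner{u_\emptyset}{x}+\sum_{A\neq\emptyset}G_A\big(|\inner{u_A}{x}|-2\rho\big)\ge-\inner{v}{x}-\frac1{16}\ge-\frac3{32}.
\]
The point $u_\emptyset/2$ is feasible, and $\tau_A/\sqrt d\le\rho/2$. Therefore
\[
\phi_*\le f_U(u_\emptyset/2)\le-\frac38(1-\rho)+\sum_{A\neq\emptyset}G_A\left(\frac\rho2+\frac{\tau_A}{\sqrt d}\right)\le-\frac38+\rho\sum_AG_A\le-\frac{11}{32}.
\]
Subtracting the two bounds proves (c).
\end{proof}

The indexing by subsets has a simple reason. The run selected in round $k$ may carry a new estimate of every direction $u_A$ with $A\subseteq[k-1]$. Each of these estimates has its own error, and the wall $u_{A\cup\{k\}}$ will be placed along it.

\section{Analysis of Selection Schemes}\label{sec:adversary}

This section shows that, with a probability that is not too small, the output of a scheme is nearly orthogonal to $v$. Fix a scheme with the integers used in \eqref{def:global}.

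\begin{proposition}\label{prop:adversary}
There is an admissible $U$ such that, on the instance \eqref{def:F},
\[
\Prob\left(\phi(\bar w)-\phi_*\ge\frac14\right)\ge\frac14\exp\Big(-2^{K+1}d-\sum_AM_A\Big).
\]
\end{proposition}

The proof, given at the end of the section, compares three experiments. We first represent the oracle noise in a convenient way. Attach to every run $j$ and every set $A$ an independent $\mathrm{Bernoulli}(q_A)$ coin for each query, and an independent sequence $g_{j,A,1},g_{j,A,2},\ldots$ of independent vectors with law $\cN$. Whenever a coin equals one, term $A$ uses the next unused vector of this sequence. We also attach such sequences to $K$ dummy runs, which make no queries.

\paragraph{The real experiment $\Prob$.}
The vectors $u_A$ are drawn independently from $\cN$, and the scheme is run on \eqref{def:F}.

\paragraph{The truncated experiment $\Prob'$.}
The vectors are drawn in the same way, but in round $k$ the oracle omits every term $A\not\subseteq[k-1]$. Hence the first $k$ rounds, including their selections, depend on $U$ only through $(u_A)_{A\subseteq[k-1]}$.

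\paragraph{The adaptive experiment $\Q$.}
The oracle is truncated as above, but only $u_\emptyset\sim\cN$ is drawn at the start. Let $j_k$ be the run selected in round $k$. Put $j_k'=j_k$ if this run has not been selected before, and let $j_k'$ be the $k$-th dummy run otherwise. After the selection, for every $A\subseteq[k-1]$, set
\begin{equation}\label{def:adaptive}
u_{A\cup\{k\}}=a_{A,k}\sum_{i=1}^{m_{A,k}}g_{j_k',A,i}+\sqrt{1-a_{A,k}^2m_{A,k}}\;e_{A\cup\{k\}},
\end{equation}
where the vectors $e_B\sim\cN$ are independent of each other and of all the other draws, and
\[
m_{A,k}=\lfloor\beta_km_A\rfloor,\qquad a_{A,k}=(2\beta_km_A)^{-1/2}.
\]
Since $\theta_{A\cup\{k\}}=\theta_A^2$, the definitions in \eqref{def:local} give
\begin{equation}\label{eq:key}
a_{A,k}^2m_{A,k}\le\frac12,\qquad a_{A,k}\,\tau_A\,G_{A\cup\{k\}}=G_A.
\end{equation}

We regard $\Prob'$ and $\Q$ as two laws of the seed, the coins, the noise sequences and $U$. These variables determine the truncated execution. Let $E$ be the event that in this execution
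\begin{itemize}
\item[(E1)] $U$ is admissible;
\item[(E2)] for every $B\neq\emptyset$, at most $T$ of the queries $x$ made in rounds $1,\ldots,\max B$ satisfy $|\inner{u_B}{x}|>\rho/2$;
\item[(E3)] $\inner{v}{\bar w}\le1/32$.
\end{itemize}

The first lemma is the core of the argument. It shows that the selected runs reveal almost nothing about $v$.

\begin{lemma}\label{lem:Q}
We have $\Q(E)\ge1/2$.
\end{lemma}

\begin{proof}
Let $E_0$ be the event that, for all $k$ and $A$, every run of round $k$ has at most $m_{A,k}$ coins equal to one for term $A$. If $m_A=2T$, this is automatic because $m_{A,k}\ge I_k$. Otherwise $\beta_km_A\ge6q_AI_k+6H$, and Lemma~\ref{lem:tails}(c) bounds each failure probability by $e^{-H}$. Thus $\Q(E_0^c)\le Kn2^Ke^{-H}\le1/4$. From now on, condition on the seed and on coins satisfying $E_0$.

There are at most $(Kn)^K$ sequences $(j_1,\ldots,j_K)$ permitted by Step 2 of Algorithm~\ref{alg:scheme}. For each of them, consider the execution in which these selections are forced, using the same variables $u_\emptyset$, $g_{j,A,i}$ and $e_B$. The actual execution coincides with one of the forced ones. We fix a forced sequence and bound the probability that (E1), (E2) or (E3) fails for it.

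\emph{Condition (E1).} The runs $j_1',\ldots,j_K'$ are distinct, so the vectors $u_A$ are built from disjoint sets of Gaussian variables. They are therefore independent with law $\cN$. By Lemma~\ref{lem:tails}(b) and \eqref{eq:facts}, condition (E1) fails with probability at most $4\cdot4^Ke^{-H}$.

\emph{Condition (E2).} Let $k=\max B$, and consider a run $j\neq j_k'$ of one of the first $k$ rounds. Its queries are determined by $u_\emptyset$, the vectors $e_A$ with $A\subseteq[k-1]$, and the noise sequences of $j,j_1',\ldots,j_{k-1}'$. By \eqref{def:adaptive}, they are independent of $u_B$. Lemma~\ref{lem:tails}(a) shows that each of them satisfies $|\inner{u_B}{x}|>\rho/2$ with probability at most $2e^{-H}$. The remaining run $j_k'$ makes at most $T$ queries. Hence (E2) fails with probability at most $2\cdot2^KnTe^{-H}$.

\emph{Condition (E3).} Consider the vectors
\begin{equation}\label{eq:copies}
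u_A+\tau_Ag_{j_k',A,i},\qquad k\in[K],\quad A\subseteq[k-1],\quad 1\le i\le m_{A,k}.
\end{equation}
Suppose that $j_k$ is selected for the first time in round $k$ and was executed in round $k'\le k$. Then $I_{k'}\le I_k$, so $m_{A,k'}\le m_{A,k}$. Because of $E_0$, all noisy directions occurring in its sample functions are listed in \eqref{eq:copies}. By induction on $k$, the public record, and hence $\bar w$, is a function of the vectors \eqref{eq:copies}.

These vectors and $v$ are jointly Gaussian. Among the members of $U$, the variable $g_{j_k',A,i}$ enters only $u_{A\cup\{k\}}$. Thus the cross-covariance of $v$ and $u_A+\tau_Ag_{j_k',A,i}$ is the identity matrix times
\[
\frac{(-1)^{|A|}}{d}\left(G_A-a_{A,k}\,\tau_A\,G_{A\cup\{k\}}\right)\overset{\eqref{eq:key}}{=}0.
\]
Therefore $v$ is independent of $\bar w$. Given $\bar w$, the variable $\inner{v}{\bar w}$ is centered Gaussian with variance at most $\sum_AG_A^2/d\le1/(32^2d\rho^2)$. So (E3) fails with probability at most $e^{-d\rho^2/2}\le e^{-H}$.

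A union bound over the forced sequences now gives
\[
\Q(E^c)\le\frac14+(Kn)^K\cdot7\cdot4^KnT\cdot(16KnT)^{-2K}\le\frac14+\frac7{64}<\frac12.\qedhere
\]
\end{proof}

The next lemma bounds the price of fixing the directions in advance.

\begin{lemma}\label{lem:density}
We have $\Prob'(E)\ge\exp(-2^{K+1}d)\,\Q(E)$.
\end{lemma}

\begin{proof}
The seed, the coins, the noise sequences and $u_\emptyset$ have the same joint law in both experiments. Condition on them, and reveal the other vectors $u_B$ in order of increasing $\max B$. The run $j_k$ is determined before any vector with $\max B=k$ is revealed. By \eqref{def:adaptive} and \eqref{eq:key}, the conditional law of $u_B$ under $\Q$ is an isotropic Gaussian with coordinate variance at least $1/(2d)$. Its density is at most $(d/\pi)^{d/2}$. Under $\Prob'$, the conditional density is $(d/(2\pi))^{d/2}e^{-d\|u_B\|^2/2}$. On $E$ we have $\|u_B\|^2\le2$, so the ratio is at most $2^{d/2}e^d\le e^{2d}$. Multiplying over the $2^K-1$ nonempty sets $B$ proves the lemma.
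\end{proof}

The last lemma restores the omitted terms.

\begin{lemma}\label{lem:hide}
In the real experiment, (E1) and (E3) hold together with probability at least $\frac12\exp(-\sum_AM_A)\,\Prob'(E)$.
\end{lemma}

\begin{proof}
Couple the real and truncated experiments by using the same seed, the same $U$, and the same noise for the retained terms. Generate each omitted term from a separate fresh pair $(b_B,g_B)$. If all omitted terms have zero value and gradient at the queries of the truncated execution, then the two executions coincide, by induction over the queries.

Condition on a truncated outcome in $E$. The events that the omitted terms vanish are then independent. If $|\inner{u_B}{x}|\le\rho/2$, term $B$ vanishes at $x$ unless $\tau_B|\inner{g_B}{x}|>\rho/2$. By Lemma~\ref{lem:tails}(a) and \eqref{eq:facts}, this exception has probability at most $2e^{-H}$. All such terms therefore vanish with probability at least $1-2^{K+1}nTe^{-H}\ge1/2$.

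Term $B$ is omitted exactly in rounds $1,\ldots,\max B$. By (E2), at most $T$ queries remain to be considered for each $B$. All the corresponding coins equal zero with probability at least
\[
\prod_{B\neq\emptyset}(1-q_B)^T=\prod_{B\neq\emptyset}\left(1+\frac{M_B}{T}\right)^{-T}\ge\exp\Big(-\sum_AM_A\Big).
\]
Multiplying the two bounds and integrating over $E$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adversary}]
Lemmas~\ref{lem:Q}--\ref{lem:hide} and Proposition~\ref{prop:instance}(c) show that, with at least the stated probability, $U$ is admissible and $\phi(\bar w)-\phi_*\ge1/4$. In the real experiment, $U$ is independent of the seed and the oracle noise. Hence some fixed admissible $U$ attains this probability.
\end{proof}

The adaptive experiment is only a device of the proof. The resulting instance is fixed before the scheme starts, and its samples are independent and identically distributed.

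\section{A Matching Proximal Point Method}\label{sec:method}

This section presents a selection scheme whose prox stepsizes $1/\mu_k$ decrease at the doubly exponential rate suggested by the hard instances. It uses two standard subroutines from Appendix~\ref{sec:tech}. The solver of Lemma~\ref{lem:solver} reaches a prescribed mean-square distance to the minimizer. Robust distance estimation (RDE, Lemma~\ref{lem:rde}) selects one of several independent estimates.

Let $C_s\ge1$ be the constant of Lemma~\ref{lem:solver}. Given $\gamma\ge1$, define
\begin{equation}\label{def:schedule}
\mu_k=4^{k-1}\gamma^{2^{k-1}-1}\mu,\qquad I_k=\left\lfloor\frac{T}{2^k}\right\rfloor,\qquad r_k^2=\frac{8C_s2^k\sigma^2}{\mu_k^2T},\qquad n_k=\left\lceil8\log\frac{2^{k+1}}{p}\right\rceil,
\end{equation}
and
\[
\nu=\mu_{K+1},\qquad \ell=\log\frac1p,\qquad \Lambda=\log\left(2+\frac{\kappa LD\sqrt T}{\sigma}\right).
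\]

\begin{algorithm}[H]
\caption{Proximal Point Method with Doubly Exponential Stepsizes}
\label{alg:method}
\begin{algorithmic}
\STATE \textbf{Input:} Integers $K,T\ge1$ and scalars $\gamma\ge1$ and $p\in(0,1/4]$.
\FOR{$k=1,\ldots,K$}
\STATE {\bf Step 1.} Let $\phi_k=\phi$ if $k=1$, and $\phi_k=\phi+\frac{\mu_k}{2}\|\cdot-\bar z_{k-1}\|^2$ otherwise. Run the solver $n_k$ times on $\phi_k$ with target distance $r_k$, obtaining $z^1,\ldots,z^{n_k}$;
\STATE {\bf Step 2.} If $k<K$, select $j$ by RDE on the points $z^j$ and set $\bar z_k=z^j$.
\ENDFOR
\STATE {\bf Step 3.} Each run $j$ of round $K$ also computes the average $\bar s^j$ of $\lfloor I_K/2\rfloor$ stochastic gradients at $z^j$. Select $j$ by RDE on the pairs $(z^j,\bar s^j/\nu)\in\R^{2d}$.
\STATE \textbf{Output:} $\bar w=\argmin_x\{\inner{\bar s^j}{x}+h(x)+\nu\|x-z^j\|^2\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:method}
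Assume that $2^K\le4\sqrt\kappa$. Then the following statements hold:
\begin{itemize}
\item[(a)] if $\gamma=\kappa^{1/(2^K-1)}$ and $T\ge C\sqrt\kappa\Lambda$, then Algorithm~\ref{alg:method} is $(C\gamma\sigma^2/(\mu T),p)$-accurate;
\item[(b)] if $\gamma=\ell^{1/2^K}\le\kappa^{1/(2^K-1)}$, $K\le2\ell$, and $T\ge C\sqrt\kappa\Lambda\ell$, then the same guarantee holds after modifying Step 3 and the output.
\end{itemize}
In both cases, the method is a selection scheme with $K$ rounds, width $n_K$ and depth at most $T$, and it makes at most $CT\ell$ oracle calls.
\end{proposition}

\begin{proof}
We begin with three observations common to both parts.

\emph{Budget.} We have $\mu_k\le\nu\le16\kappa L$, so $\log(2+D/r_k)\le C\Lambda$. The smooth part of $\phi_k$ is $\mu_k$-strongly convex, and its condition number is at most $1+4^{1-k}\kappa\le20\cdot4^{-k}\kappa$. By Lemma~\ref{lem:solver} and the assumption on $T$, a solver run in round $k$ makes at most
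\[
C2^{-k}\sqrt\kappa\Lambda+2^{-k}T/8\le2^{-k}T/4\le I_k/2
\]
calls. The assumption also gives $\lfloor I_K/2\rfloor\ge T/2^{K+2}$. Thus every run fits in $I_k$ calls, and the total is at most $\sum_kn_kI_k\le CT\ell$.

\emph{Schedule.} It follows from \eqref{def:schedule} that
\begin{equation}\label{eq:balance}
\mu_{k+1}r_k^2=128C_s\,2^{-k}\,\frac{\gamma\sigma^2}{\mu T},\qquad k\in[K].
\end{equation}

\emph{Error decomposition.} Let $\hat z_k$ minimize $\phi_k$, so that $\hat z_1=x_*$. As in \cite{DDXZ21},
\[
\phi(\hat z_{k+1})\le\phi_{k+1}(\hat z_{k+1})\le\phi_{k+1}(\hat z_k)=\phi(\hat z_k)+\frac{\mu_{k+1}}{2}\|\hat z_k-\bar z_k\|^2,\qquad k<K.
\]
Conditionally on the earlier rounds, the guarantee of Lemma~\ref{lem:rde} fails in round $k$ with probability at most $p/2^{k+1}$. So it holds in all $K$ rounds with probability at least $1-p/2$. On this event $\|\bar z_k-\hat z_k\|\le6r_k$ for $k<K$, and hence
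\begin{equation}\label{eq:telescoping}
\phi(\hat z_K)-\phi_*\le18\sum_{k<K}\mu_{k+1}r_k^2\overset{\eqref{eq:balance}}{\le}\frac{C\gamma\sigma^2}{\mu T}.
\end{equation}
It remains to bound $\phi(\bar w)-\phi(\hat z_K)$.

(a) Here $\nu\ge L$. Conditionally on the earlier rounds,
\[
\E\|\bar s^j-\nabla f(\hat z_K)\|^2\le\frac{2^{K+2}\sigma^2}{T}+L^2r_K^2\le2\nu^2r_K^2.
\]
Each pair in Step 3 thus has mean-square distance at most $3r_K^2$ from $(\hat z_K,\nabla f(\hat z_K)/\nu)$. The selected pair is within $6\sqrt3\,r_K\le11r_K$ of this point. Consequently, $\|z^j-\hat z_K\|\le11r_K$ and $\|\bar s^j-\nabla f(z^j)\|\le22\nu r_K$. Lemma~\ref{lem:step} gives
\[
\phi(\bar w)\le\phi(\hat z_K)+242\,\nu r_K^2,
\]
and (a) follows from \eqref{eq:balance} and \eqref{eq:telescoping}.

(b) We first record a consequence of (a). For any $\kappa\ge1$, let $K_*$ be the least positive integer with $\kappa^{1/(2^{K_*}-1)}\le2$. Then
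\begin{equation}\label{eq:Kstar}
2^{K_*}\le2+2\log_2\kappa\le4\sqrt\kappa,
\end{equation}
so part (a) with $K=K_*$ gives a method with constant overhead.

Now replace Step 3 as follows. Each run $j$ of round $K$ applies this constant-overhead method to $\phi+\frac\nu2\|\cdot-z^j\|^2$ and obtains a point $w^j$. It executes all the inner runs itself, one after another, with failure probability $p'=p/(2n_K)$ and depth $T'=\lfloor c2^{-K}T/\ell\rfloor$. We then select $j$ by RDE on the points $z^j$ and return $\bar w=w^j$.

Since $K\le2\ell$, we have $\log(1/p')\le C\ell$. For small $c$, the inner method therefore makes at most $I_K/2$ calls. Its problem has parameters $\mu'=\nu$ and $L'=L+\nu$, and
\[
\kappa'=1+L/\nu\le17\cdot4^{-K}\kappa,\qquad \kappa'L'\le2L^2/\nu+2\nu\le34\kappa L.
\]
So the requirement of (a) on $T'$ follows from $T\ge C\sqrt\kappa\Lambda\ell$. With probability at least $1-p/2$, all $n_K$ inner methods succeed. Comparing $w^j$ with $\hat z_K$ in the inner problem then gives
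\[
\phi(\bar w)\le\phi(\hat z_K)+\frac\nu2\|\hat z_K-z^j\|^2+\frac{C\sigma^2}{\nu T'}\le\phi(\hat z_K)+18\nu r_K^2+\frac{C2^K\ell\sigma^2}{\nu T}.
\]
Since $\ell=\gamma^{2^K}$, we have $2^K\ell/\nu=2^{-K}\gamma/\mu$. Statement (b) follows from \eqref{eq:balance} and \eqref{eq:telescoping}.
\end{proof}

The proof shows the role of the stepsizes. Apart from the allocation of samples, the error bound is governed by the ratios $\mu_{k+1}/\mu_k^2$, with $\mu_1=\mu$ and $\mu_{K+1}\approx L$. A constant stepsize of order $1/\mu$ leaves the whole factor $\kappa$ in the last ratio. A geometric schedule puts $\kappa^{1/K}$ in the first. Making the ratios equal gives $\kappa^{1/(2^K-1)}$.

\section{Optimal Overhead and Round Complexity}\label{sec:result}

This section states and proves the main results. We begin with the lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\mu\le L$, $\sigma,D>0$ and $p\in(0,1/4]$. Consider a selection scheme with $K$ rounds, width $n$ and depth $T$, and assume that $\underline\omega$ in \eqref{eq:omega} is at least $C_0$. Then there is an instance satisfying (A1)--(A5) on which
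\[
\Prob\left(\phi(\bar w)-\phi_*\ge c_0\min\left\{\mu D^2,\ \frac{\underline\omega\,\sigma^2}{\mu T}\right\}\right)>p.
\]
In this instance, $d\le\kappa\log^2(2nT)$, $h$ is the indicator of a ball, every $F(\cdot,\xi)$ is convex, and $s=\nabla_xF$.
\end{theorem}

\begin{proof}
Use Sections~\ref{sec:instance} and~\ref{sec:adversary} with $\gamma=\underline\omega/C_0\ge1$. Since $K\le T$, we have $H\le CK\log(2nT)$. It follows from \eqref{def:global} and \eqref{def:local} that, for some $C_1\ge1$,
\begin{equation}\label{eq:sizes}
d\le C_1^K\gamma^{2^K-1}\log^2(2nT),\qquad \log4+2^{K+1}d+\sum_AM_A\le C_1^K\gamma^{2^K}\log^2(2nT).
\end{equation}
On the other hand, \eqref{eq:omega} gives
\[
\gamma^{2^K-1}\le\frac{\kappa}{C_0^{2^K-1}},\qquad \gamma^{2^K}\log^2(2nT)\le\frac{\log(1/p)}{C_0^{2^K}}.
\]
Choose $C_0>\max\{200,C_1\}$ and recall that $2^K-1\ge K$. Then the smoothness constant in Proposition~\ref{prop:instance}(a) is at most $\kappa$. By \eqref{eq:sizes}, the dimension is as claimed and the probability in Proposition~\ref{prop:adversary} exceeds $p$.

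Finally, replace $F_U$ by $\mu R^2F_U(\cdot/R,\xi)$ on the ball of radius $R$, where
\[
R^2=\min\left\{\frac{D^2}{4},\ \frac{\gamma\sigma^2}{104\mu^2T}\right\}.
\]
By Proposition~\ref{prop:instance}, the rescaled instances with admissible $U$ satisfy (A1)--(A5). A scheme for them induces a scheme for \eqref{def:F}, and the gap $1/4$ becomes $\mu R^2/4$. Proposition~\ref{prop:adversary} proves the theorem with $c_0=1/(416C_0)$.
\end{proof}

The next theorem is the matching upper bound.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A5), and let $K\ge1$, $p\in(0,1/4]$ and $\Lambda=\log(2+\kappa LD\sqrt T/\sigma)$. There is a $(C\omega\sigma^2/(\mu T),p)$-accurate selection scheme, where
\begin{itemize}
\item[(a)] $\omega=\kappa^{1/(2^K-1)}$, provided that $T\ge C\sqrt\kappa\Lambda$;
\item[(b)] $\omega=(\log(1/p))^{1/2^K}$, provided that $T\ge C\sqrt\kappa\Lambda\log(1/p)$.
\end{itemize}
The scheme has at most $K$ rounds, depth at most $T$ and width $\cO(K+\log(1/p))$, and it makes $\cO(T\log(1/p))$ oracle calls.
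\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{prop:method}(a) with $\min\{K,K_*\}$ rounds, which is permitted by \eqref{eq:Kstar}. This changes $\omega$ by at most a factor of two.

For (b), decrease $K$ as long as $K>1$ and $\ell^{1/2^{K-1}}\le2$. Again $\omega$ changes by at most a factor of two. Afterwards, either $K=1$ or $\ell^{1/2^K}>\sqrt2$, and in both cases $K\le2\ell$. If $\ell^{1/2^K}>\kappa^{1/(2^K-1)}$, use part (a). Otherwise $2^K\le2+2\log_2\kappa\le4\sqrt\kappa$, and Proposition~\ref{prop:method}(b) applies.
\end{proof}

We now express the two theorems in the form of \eqref{eq:liang}, where only the width depends on $p$.

\begin{corollary}\label{cor:sample}
Let $0<\varepsilon<c_0\mu D^2$ and $K\ge1$. For every $p\in(0,1/4]$, there is an $(\varepsilon,p)$-accurate scheme with at most $K$ rounds, depth independent of $p$, and sample complexity
\begin{equation}\label{eq:sample}
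\cO\left(\left(\sqrt\kappa\log\frac{LD^2}{\varepsilon}+\kappa^{1/(2^K-1)}\frac{\sigma^2}{\mu\varepsilon}\right)\log\frac1p\right).
\end{equation}
Conversely, assume that $\kappa^{1/(2^K-1)}\ge C_0$. If $(\varepsilon,p)$-accurate schemes with $K$ rounds, a fixed depth $T$ and width $\cO(\log(1/p))$ exist for all small $p$, then
\[
T\ge c_0\,\kappa^{1/(2^K-1)}\frac{\sigma^2}{\mu\varepsilon}.
\]
\end{corollary}

\begin{proof}
Let $\omega=\kappa^{1/(2^K-1)}$, and let $T$ be a large multiple of the inner parenthesis in \eqref{eq:sample}. Apply Theorem~\ref{thm:upper}(a) with the variance bound $\mu\varepsilon T/(C\omega)\ge\sigma^2$. For this bound, $\Lambda=\cO(\log(LD^2/\varepsilon))$ regardless of $T$, so the condition on $T$ holds. For the converse, $\log(1/p)/\log^2(2nT)\to\infty$ as $p\to0$. Hence $\underline\omega=\omega$ for small $p$, and Theorem~\ref{thm:lower} applies.
\end{proof}

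The theorems also determine how many selections are needed for constant overhead.

\begin{corollary}\label{cor:rounds}
Let $\chi=\min\{\kappa,\log(1/p)\}\ge2$. If $T\ge C\sqrt\kappa\Lambda\log(1/p)$, then $1+\lceil\log_2\log_2\chi\rceil$ rounds suffice for constant overhead. Conversely, assume that $\log(1/p)\ge\log^4(2nT)$. If a scheme is $(\varepsilon,p)$-accurate with $\varepsilon=\bar\omega\sigma^2/(\mu T)<c_0\mu D^2$ and $\bar\omega\ge2$, then
\[
K\ge\log_2\log_2\chi-\log_2\log_2\bar\omega-C.
\]
\end{corollary}

\begin{proof}
For the stated number of rounds, one of the two values of $\omega$ in Theorem~\ref{thm:upper} is at most two. For the converse, the assumption on $p$ gives $\underline\omega\ge\chi^{1/2^{K+1}}$, while Theorem~\ref{thm:lower} gives $\underline\omega\le\max\{C_0,\bar\omega/c_0\}$. Taking logarithms twice completes the proof.
\end{proof}

Without strong convexity, the number of selections determines the exponent of the convergence rate.

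\begin{corollary}\label{cor:convex}
Fix $K$, let $L=D=\sigma=1$, and assume only that $f$ is convex in (A4). Consider schemes with at most $K$ rounds, depth at most $T$ and width $\cO(\log(1/p))$. The best error that they can guarantee for every $p\in(0,1/4]$ is
\[
\Theta\left(T^{-(2^K-1)/(2^{K+1}-1)}\right)\qquad\text{as }T\to\infty.
\]
For $K=1,2,3$, the rates are $T^{-1/3}$, $T^{-3/7}$ and $T^{-7/15}$.
\end{corollary}

\begin{proof}
Let $\mu=T^{-(2^K-1)/(2^{K+1}-1)}$, which satisfies $\mu^{-1/(2^K-1)}/(\mu T)=\mu$. For large $T$ and small $p$, Theorem~\ref{thm:lower} gives error at least $c_0\mu$ already on $\mu$-strongly convex instances. Fewer rounds or a smaller depth do not decrease this bound. Conversely, fix $x_0\in\dom h$ and apply Theorem~\ref{thm:upper}(a) to $\phi+\frac\mu2\|\cdot-x_0\|^2$. Its condition holds for large $T$, since $\sqrt\kappa\Lambda=\cO(T^{1/4}\log T)$. The resulting error is $\cO(\mu)$, and the regularization adds at most $\mu/2$.
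\end{proof}

\section{Conclusions}\label{sec:conclusion}

For schemes that pass on only selected runs, the best dimension-free overhead at high confidence is governed by the number of selections. For large depth and small $p$, it is of order $\kappa^{1/(2^K-1)}$ until it reaches a constant. The factor $\kappa$ in the noise term of \eqref{eq:liang} can therefore be removed with about $\log_2\log\kappa$ selections, and no choice of solver or selection rule saves more than a constant number of them.

Three questions remain. First, we do not know whether the factor $\log^2(2nT)$ in \eqref{eq:omega} can be removed. Second, Algorithm~\ref{alg:method} uses $\mu$, $L$, $\sigma$ and $D$, and it is unclear whether the same number of rounds suffices without this knowledge. Third, boosters that combine many runs, such as the geometric median, lie outside our model. A lower bound for them would have to conceal a wall from many runs at once.

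\appendix

\section{Technical Results}\label{sec:tech}

The four lemmas below are standard. We state them in the form used above.

\begin{lemma}\label{lem:tails}
Let $g,g'\sim\cN$ be independent. Then the following statements hold:
\begin{itemize}
\item[(a)] $\Prob(|\inner{g}{x}|>t)\le2e^{-dt^2/2}$ for every fixed $x$ with $\|x\|\le1$ and every $t>0$;
\item[(b)] $\Prob(|\|g\|^2-1|>t)\le2e^{-dt^2/8}$ and $\Prob(|\inner{g}{g'}|>t)\le4e^{-dt^2/8}$ for $t\in(0,1)$;
\item[(c)] if $X$ is binomial and $t\ge6\,\E X$, then $\Prob(X>t)\le2^{-t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (a) and the first bound in (b) are the usual Gaussian and chi-square tail bounds. The second bound in (b) follows by applying the first to $(g\pm g')/\sqrt2$. For (c), let $i=\lfloor t\rfloor+1$. Then $\Prob(X\ge i)\le(\E X)^i/i!\le(e/6)^i\le2^{-t}$.
\end{proof}

\begin{lemma}\label{lem:solver}
There is an absolute constant $C_s\ge1$ such that, under (A1)--(A5) and for every $r>0$, a point $z\in\dom h$ with $\E\|z-x_*\|^2\le r^2$ can be computed with at most
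\[
C_s\left(\sqrt{\frac L\mu}\log\left(2+\frac Dr\right)+\frac{\sigma^2}{\mu^2r^2}\right)
\]
oracle calls.
\end{lemma}

\begin{proof}
We use the following guarantee for the AC-SA method in the convex case \cite{GL12}. Started at $x_0\in\dom h$ with stepsize parameter $\eta\ge2L$, it makes $t$ calls in $\dom h$ and returns $x_t\in\dom h$ with
\[
\E[\phi(x_t)]-\phi_*\le C\left(\frac{\eta\|x_0-x_*\|^2}{t^2}+\frac{\sigma^2t}{\eta}\right).
\]
We restart it as in \cite{GL13}. If $\E\|x_0-x_*\|^2\le R^2$, the choice $\eta=\max\{2L,\sigma t^{3/2}/R\}$ bounds the expected gap by $C(LR^2/t^2+\sigma R/\sqrt t)$. By strong convexity, $t=\lceil C(\sqrt{L/\mu}+\sigma^2/(\mu R)^2)\rceil$ gives $\E\|x_t-x_*\|^2\le R^2/2$. Start with $R=D$ and repeat while $R>r$. There are $\cO(\log(2+D/r))$ stages, and their values of $R^{-2}$ add up to at most $2/r^2$.
\end{proof}

\begin{lemma}[Robust distance estimation \cite{NY83,HS16}]\label{lem:rde}
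Let $y^1,\ldots,y^n$ be independent random vectors with $\E\|y^j-y\|^2\le r^2$. Select an index $j$ that minimizes the radius of the smallest closed ball around $y^j$ containing more than $n/2$ of the points. Then $\|y^j-y\|\le6r$ with probability at least $1-e^{-n/8}$.
\end{lemma}

\begin{proof}
By Markov's inequality, each point is within $2r$ of $y$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than $n/2$ points with probability at least $1-e^{-n/8}$. In that case the selected ball has radius at most $4r$, and it contains one of these points.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\nu\ge L$, $z\in\dom h$, $\bar s\in\R^d$, and $w=\argmin_x\{\inner{\bar s}{x}+h(x)+\nu\|x-z\|^2\}$. Then, for every $y\in\dom h$,
\[
\phi(w)\le\phi(y)+\nu\|y-z\|^2+\frac{\|\bar s-\nabla f(z)\|^2}{4\nu}.
\]
\end{lemma}

\begin{proof}
Put $\zeta=\bar s-\nabla f(z)$. Using in turn the smoothness of $f$, the strong convexity of the problem defining $w$, and the convexity of $f$, we obtain
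\begin{align*}
\phi(w)&\le f(z)+\inner{\bar s}{w-z}+h(w)+\nu\|w-z\|^2-\inner{\zeta}{w-z}\\
&\le f(z)+\inner{\bar s}{y-z}+h(y)+\nu\|y-z\|^2-\nu\|y-w\|^2-\inner{\zeta}{w-z}\\
&\le\phi(y)+\nu\|y-z\|^2+\inner{\zeta}{y-w}-\nu\|y-w\|^2.
\end{align*}
The last two terms add up to at most $\|\zeta\|^2/(4\nu)$.
\end{proof}

\end{document}
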